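\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf Finite horizon Gramians and semidefinite cones:\\ the exact asymptotic error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Schur stable discrete time system with complex signals, You, Gattami and Doyle showed that every matrix $V$ in a certain semidefinite cone can be approximated by the Gramian generated by one finitely supported input, with the input block $W$ matched exactly. This paper finds the asymptotics of the best error $e_N$ among inputs of length $N$. For every $V$ the sequence $N^2e_N$ converges, and its limit vanishes exactly when $V$ is itself a Gramian. The limit is the value of a variational problem attached to the unit circle eigenvalues of a contraction built from $V$. When these eigenvalues are simple, as they always are for a single input, the problem is a semidefinite program (SDP). In general an SDP gives the limit within a factor of $12$, whatever the dimensions. We also bound $e_N$ for every $N\ge\rank W$, with optimal dependence on $N$ and on the rank. The limit comes from a description of the finite horizon Gramians near each point of the cone at the scale $N^{-2}$. For rest-to-rest trajectories this description holds for every controllable system, stable or not.
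\end{abstract}

\section{Introduction}

Many questions in robust control depend on a trajectory only through its Gramian, the matrix of inner products of its states and inputs. You, Gattami and Doyle \cite{YGD} proved that the Gramians of a stable linear system are dense in the intersection of a subspace with the semidefinite cone, even when the input is finitely supported and its own Gramian is prescribed. Robustness analysis then becomes a primal SDP whose solution can be turned into a disturbance; see also \cite{You}. Stationary covariances were characterized earlier by Georgiou \cite{Geo02}. More recently, cones of matrix trajectories have been used in continuous time in \cite{Bam,VMR}, and \cite{VMR} decomposes such a trajectory into a sum of several ordinary ones.

Density does not say how long the disturbance has to be. The construction in \cite{YGD} has error $O(1/N)$ at length $N$ for a target of rank one, and no rate is stated for other targets. More is known for a single quadratic objective. The asymptotics of extreme eigenvalues of Toeplitz matrices go back to \cite{KMS,Par}, and the finite horizon gain of a stable scalar system approaches its $\mathcal H_\infty$ norm at the rate $O(N^{-2})$, which is sharp in general \cite{BG,TBR}. However, one quadratic objective sees only the convex hull of the finite horizon Gramians. With several inputs this set need not be convex, and its hull can be closer to the target by an arbitrarily large factor (Example~\ref{ex:delay}). Work on short experiments \cite{CWR,PD} concerns identification and robust stabilization rather than a prescribed Gramian.

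This paper gives the leading term of the best error in the main lemma of \cite{YGD}, for every stable system and every target in the cone. Either the error is eventually zero, or it is asymptotic to $\kappa/N^2$ for a constant $\kappa>0$ that we identify (Theorem~\ref{thm:main}). To find $\kappa$ we magnify the set of finite horizon Gramians around the target by $N^2$ and compute the limit set (Theorem~\ref{thm:shape}). For rest-to-rest trajectories that step needs controllability but not stability. For stable systems we add a bound that holds at every feasible horizon (Theorem~\ref{thm:uniform}).

The limit set is described by linear matrix inequalities and by sets $\mathcal K_1,\mathcal K_2,\dots$ that do not depend on the system. We have $\mathcal K_1=[\pi^2,\infty)$. For $r\ge2$ we do not have a closed form for $\mathcal K_r$, but we approximate it by an SDP representable set within a factor of $12$.

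Several tools are borrowed. The rank one decomposition comes from \cite{Ran,YGD}, and the addition of Gramians by concatenation from \cite{MT,Sha,YGD}. Spectral lines forced by a singular covariance are studied in \cite{Geo07}. Rescaling a Toeplitz problem to a Dirichlet problem is the classical idea of \cite{KMS,Par}, and Theorem~\ref{thm:uniform} uses the Fej\'er--Korovkin sine window.

\subsection{Notation}
Matrices and signals are complex, as in \cite{YGD}. We write $\mathbb H^r$ for the Hermitian $r\times r$ matrices, and $\lambda_1(K)\le\dots\le\lambda_r(K)$ for the eigenvalues of $K\in\mathbb H^r$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\dagger$ denote the Euclidean or spectral norm, the Frobenius norm and the pseudoinverse. Stable means that the spectral radius is less than one. All integrals are over $[0,1]$. The space $H^1_0$ consists of the absolutely continuous $f$ with $f'\in L^2$ and $f(0)=f(1)=0$, and $C_c^\infty$ of the smooth functions with compact support in $(0,1)$.

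\section{Finite horizon approximation of Gramians}

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$. A \emph{trajectory} is a sequence of column vectors $v_k=(x_k,w_k)$, $k\ge0$, with
\[
x_{k+1}=Ax_k+Bw_k,\qquad x_0=0 .
\]
With $E=[\,I\ \ 0\,]$ and $F=[\,A\ \ B\,]$, the dynamics read $Ev_{k+1}=Fv_k$. Put
\[
\mathcal L=\{V\in\mathbb H^{n+m}:EVE^*=FVF^*\},\quad
\mathcal C=\{V\in\mathcal L:V\succeq0\},\quad
\mathcal C_{++}=\{V\in\mathcal L:V\succ0\}.
\]
The Gramian $\Lambda(\mathbf v)=\sum_kv_kv_k^*$ of a square summable trajectory lies in $\mathcal C$, because $x_0=0$. We denote the diagonal blocks of $V$ by $X=V_{11}$ and $W=V_{22}$.

For stable $A$, let $\mathcal S_N$ be the set of Gramians of trajectories with $w_k=0$ for $k\ge N$. For any $A$, let $\mathcal R_N$ be the set of Gramians of \emph{rest-to-rest} trajectories, those with $v_k=0$ for $k\ge N$. Both sets increase with $N$ and are closed under nonnegative scaling, and $\mathcal R_N\subset\mathcal S_N$ for stable $A$. Running one trajectory after another gives
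\begin{equation}\label{eq:add}
\mathcal R_N+\mathcal R_M\subset\mathcal R_{N+M}.
\end{equation}
For stable $A$, $V\in\mathcal C$ and $N\ge\rank W$, the quantity of interest is
\[
e_N(V)=\min\{\|V'-V\|_F:\ V'\in\mathcal S_N,\ V'_{22}=W\}.
\]
The main result of \cite{YGD}, their Lemma 1, is that $e_N(V)\to0$.

We first identify what can keep the error positive. Let $A$ be arbitrary and $V\in\mathcal C$. Factor $X=\Xi\Xi^*$ with $\Xi$ of full column rank, and set
\[
T=\Xi^\dagger FVE^*(\Xi^\dagger)^* .
\]
The \emph{resonances} of $V$ are the distinct eigenvalues $\zeta_1,\dots,\zeta_J$ of $T$ on the unit circle. Let the $r_j$ columns of $U_j$ be an orthonormal basis of $\ker(T-\zeta_jI)$. We call $r_j$ the \emph{multiplicity} of $\zeta_j$, and define
\[
X_j=\Xi U_j,\qquad Y_j=(\Xi^\dagger)^*U_j,\qquad L_j=F-\zeta_jE,\qquad \Delta_j=\bar\zeta_jY_j^*L_j .
\]
Then $Y_j^*X_j=Y_j^*XY_j=I$. Lemma~\ref{lem:split} in the appendix shows that $T$ is a contraction and that $\Delta_jV=0$. Along any trajectory,
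\begin{equation}\label{eq:y}
y_k=\bar\zeta_j^{\,k}Y_j^*x_k\quad\text{satisfies}\quad y_{k+1}-y_k=\bar\zeta_j^{\,k}\Delta_jv_k .
\end{equation}

\begin{proposition}\label{prop:obstruction}
If $V\in\mathcal C$ has a resonance, then no square summable trajectory has Gramian $V$.
\end{proposition}
\begin{proof}
Such a trajectory would take values in $\ran V$. By \eqref{eq:y}, $y_k=y_0=0$ for all $k$. This contradicts $\sum_ky_ky_k^*=Y_j^*XY_j=I$.
\end{proof}

A trajectory must therefore leave $\ran V$ to switch a resonance on and off. The following sets measure the cost. An \emph{envelope} of size $r$ is a $\mathbb C^r$ valued function $f\in H_0^1$ with
\begin{equation}\label{eq:env}
\int ff^*=I,\qquad \int f'f^*=0 ,
\end{equation}
and
\[
\mathcal K_r=\Big\{K\in\mathbb H^r:\ K\succeq\int f'f'^*\ \text{for some envelope $f$ of size $r$}\Big\}.
\]
Let $P$ be the orthogonal projection onto $\ker V$. Define $\mathcal T(V)$ as the set of $H\in\mathcal L$ for which there exist $G_j\succeq0$ and $K_j\in\mathcal K_{r_j}$ such that
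\begin{equation}\label{eq:T}
L_jG_jL_j^*=X_jK_jX_j^*\quad(1\le j\le J),\qquad P\Big(H-\sum_jG_j\Big)P\succeq0 .
\end{equation}
Since $\mathcal K_r$ is invariant under unitary conjugation, this set does not depend on the choice of $\Xi$ and $U_j$.

We now state the three theorems. Their proofs are in the appendix.

\begin{theorem}[Limit set]\label{thm:shape}
Suppose $(A,B)$ is controllable and $V\in\mathcal C$.
\begin{enumerate}[(i)]
\item If $V+N^{-2}H_N\in\mathcal R_N$ and $H_N\to H$ along a sequence $N\to\infty$, then $H\in\mathcal T(V)$. For stable $A$ the same holds with $\mathcal S_N$ in place of $\mathcal R_N$.
\item Every $H\in\mathcal T(V)+\mathcal C_{++}$ has a neighborhood $\mathcal U$ in $\mathcal L$ such that $V+N^{-2}\mathcal U\subset\mathcal R_N$ for all large $N$.
\item The set $\mathcal T(V)$ is closed, and consists of all limits of sequences $H_N\in N^2(\mathcal R_N-V)$.
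\end{enumerate}
\end{theorem}

For stable $A$, controllability is no restriction in the study of $e_N(V)$. Let $\mathcal X$ be the subspace reachable with inputs in $\ran W$. Every trajectory with input Gramian $W$ takes values in $\mathcal X\oplus\ran W$, and this space contains $\ran V$ by Lemma~\ref{lem:rankone}. Restricting the system to it, in orthonormal coordinates, changes neither $e_N(V)$ nor the resonances. The restricted system is controllable and has $W\succ0$. For that system, define
\begin{equation}\label{eq:kappa}
\kappa(V)=\min\{\|H\|_F:\ H\in\mathcal T(V),\ H_{22}=0\}.
\end{equation}

\begin{theorem}[Exact asymptotic error]\label{thm:main}
Suppose $A$ is stable and $V\in\mathcal C$. Then the minimum in \eqref{eq:kappa} is attained, and
\[
\lim_{N\to\infty}N^2e_N(V)=\kappa(V).
\]
If $V$ has no resonance, then $e_N(V)=0$ for all large $N$. Otherwise $\kappa(V)>0$, and the least $N$ with $e_N(V)<\varepsilon$ is $(1+o(1))\sqrt{\kappa(V)/\varepsilon}$ as $\varepsilon\to0$.
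\end{theorem}

This limit is taken with $V$ fixed. The next bound is uniform in $V$. It uses the impulse response
\[
\Theta_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad
\Theta_k=\begin{bmatrix}A^{k-1}B\\0\end{bmatrix}\ \ (k\ge1),\qquad
\gamma=\sum_{k,l\ge0}(k-l)^2\|\Theta_k\|\,\|\Theta_l\| .
\]

\begin{theorem}[Uniform bound]\label{thm:uniform}
Suppose $A$ is stable, $V\in\mathcal C$ and $q=\rank W\ge1$. For every $N\ge q$,
\[
e_N(V)\le 14\,\gamma\,\|W\|_F\,\frac{q^2}{N^2}.
\]
\end{theorem}

No input of length less than $q$ has Gramian $W$, so every feasible horizon is covered. If $q=0$, then $V=0$ and $e_N(V)=0$.

\section{Semidefinite programs for the constant}

The only constraints in the definition of $\mathcal T(V)$ that are not linear or semidefinite are $K_j\in\mathcal K_{r_j}$. They are nearly conditions on individual eigenvalues.

\begin{proposition}\label{prop:K}
If $K\in\mathcal K_r$, then $\lambda_l(K)\ge\pi^2l^2$ for all $l$. If $K\in\mathbb H^r$ and $\lambda_l(K)\ge\pi^2(2l-1)^2$ for all $l$, then $K\in\mathcal K_r$. In particular, $\mathcal K_1=[\pi^2,\infty)$.
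\end{proposition}
\begin{proof}
If $f$ is an envelope with $\int f'f'^*\preceq K$, then $\int|\xi^*f|^2=\|\xi\|^2$ and $\int|\xi^*f'|^2\le\xi^*K\xi$ for $\xi\in\mathbb C^r$. The Dirichlet eigenvalues of $-d^2/dt^2$ on $[0,1]$ are $\pi^2l^2$, so the min-max principle gives the first claim.

The functions $f_l=\sqrt2\sin((2l-1)\pi t)$ are orthonormal and even about $t=1/2$, and their derivatives are odd about that point. They thus form an envelope with $\int f'f'^*=\pi^2\diag((2l-1)^2)$. Unitary invariance gives the second claim.
\end{proof}

Since $\Delta_j=\Delta_jP$, every $H\in\mathcal T(V)$ satisfies
\begin{equation}\label{eq:positive}
\Delta_jH\Delta_j^*\succeq\Delta_jG_j\Delta_j^*=K_j\succeq\pi^2I .
\end{equation}
Hence $0\notin\mathcal T(V)$ when $V$ has a resonance.

Let $\widehat{\mathcal T}(V)$ and $\hat\kappa(V)$ be defined as before, with an infimum in \eqref{eq:kappa} and with $\mathcal K_r$ replaced by
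\[
\widehat{\mathcal K}_r=\Big\{K\in\mathbb H^r:\ \sum_{i\le l}\lambda_i(K)\ge\pi^2\sum_{i\le l}i^2,\quad 1\le l\le r\Big\}.
\]
Lower bounds on sums of smallest eigenvalues are SDP representable \cite{BN}, so $\hat\kappa(V)$ is the value of an SDP. Its size does not depend on $N$.

\begin{proposition}\label{prop:sdp}
Suppose $V\in\mathcal C$ has a resonance, let $r$ be the largest multiplicity, and put
\[
c_r=\frac{6(2r-1)^2}{(r+1)(2r+1)}<12 .
\]
Then $c_r\widehat{\mathcal T}(V)\subset\mathcal T(V)\subset\widehat{\mathcal T}(V)$. For stable $A$ it follows that $\hat\kappa(V)\le\kappa(V)\le c_r\hat\kappa(V)$, with equality throughout if $r=1$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:K} gives $\mathcal K_{r_j}\subset\widehat{\mathcal K}_{r_j}$. If $K\in\widehat{\mathcal K}_{r_j}$, then $\lambda_l(K)$ is at least the mean of the $l$ smallest eigenvalues, so
\[
\lambda_l(K)\ge\pi^2(l+1)(2l+1)/6=\pi^2(2l-1)^2/c_l .
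\]
As $c_l$ increases with $l$, we get $c_rK\in\mathcal K_{r_j}$. Finally, \eqref{eq:T} is homogeneous in $(H,G_j,K_j)$, and $c_1=1$.
\end{proof}

Thus the SDP determines the asymptotically shortest input length in Theorem~\ref{thm:main} within a factor $\sqrt{12}<3.5$. For stable $A$, Lemma~\ref{lem:split} gives $r_j\le\dim\ker L_j=m$, so the SDP is exact for every single input system.

\begin{example}
Let $A=a\in(-1,1)$, $B=1$, and $V=zz^*$ with $z=(1/(1-a),1)$. This is the matrix used in \cite{YGD} to show that the set of Gramians is not closed. Its only resonance is $\zeta_1=1$, and $\ker V$ is spanned by $L_1^*$. So $H\in\mathcal L$ belongs to $\mathcal T(V)$ exactly when $L_1HL_1^*\ge\pi^2/(1-a)^2$. For $H\in\mathcal L$ with $H_{22}=0$ and $s=\operatorname{Re}H_{12}$, we have
\[
H_{11}=\frac{2as}{1-a^2},\qquad L_1HL_1^*=-\frac{2(1-a)s}{1+a}.
\]
Minimizing $\|H\|_F$ gives
\[
e_N(V)\sim\frac{\pi^2\sqrt{(1+a^4)/2}}{(1-a)^4\,N^2}.
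\]
\end{example}

\begin{example}\label{ex:delay}
Let $A=0$ and $B=I_m$, and let all four blocks of $V$ equal $I_m$. Then $\zeta_1=1$ has multiplicity $m$, and $\ker V=\ran L_1^*$. The constraints in \eqref{eq:kappa} become $H_{11}=H_{22}=0$ and $-(H_{12}+H_{12}^*)\in\mathcal K_m$. Therefore
\[
\kappa(V)=\frac1{\sqrt2}\min_{K\in\mathcal K_m}\|K\|_F\ge\pi^2\Big(\frac12\sum_{l\le m}l^4\Big)^{1/2}\ge\frac{\pi^2m^{5/2}}{\sqrt{10}} .
\]
Here $\gamma=2$, and Theorem~\ref{thm:uniform} gives $N^2e_N(V)\le28m^{5/2}$. That bound is thus asymptotically sharp within a factor of $9$ for every $m$.

By contrast, add the Gramians of $m$ separate experiments, each applying the normalized input $\sin(\pi(k+1)/(N+1))$, $0\le k<N$, to one channel. The sum has diagonal blocks $I$ and off-diagonal blocks $\cos(\pi/(N+1))I$. Its error is asymptotic to $\pi^2\sqrt{m/2}\,N^{-2}$. So for $m\ge2$ and large $N$ the cone $\mathcal S_N$ is not convex, and passing to its convex hull reduces the asymptotic error by a factor of at least $m^2/\sqrt5$.
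\end{example}

\section{Extended $\mathcal H_\infty$ analysis and shortest trajectories}

The extended $\mathcal H_\infty$ problems of \cite{YGD} maximize the output energy under constraints on the input Gramian. Because our approximation preserves $W$, it preserves all such constraints.

\begin{corollary}
Suppose $A$ is stable, and let $\mathcal W\subset\mathbb H^m$ be a nonempty bounded set of positive semidefinite matrices. Let $\mu$ be the supremum of $\sum_{k\ge0}\|Cx_k+Dw_k\|^2$ over inputs with Gramian in $\mathcal W$, and let $\mu_N$ be the supremum over those of length $N$. For $N\ge m$,
\[
0\le\mu-\mu_N\le\frac{14\gamma m^2}{N^2}\,\big\|[\,C\ \ D\,]^*[\,C\ \ D\,]\big\|_F\,\sup_{W\in\mathcal W}\|W\|_F .
\]
\end{corollary}
\begin{proof}
The objective is the trace inner product of the Gramian with $[\,C\ \ D\,]^*[\,C\ \ D\,]$. Apply Theorem~\ref{thm:uniform} to the Gramian generated by each admissible input.
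\end{proof}

Theorem~\ref{thm:shape}(ii) asserts exact membership. It therefore also gives the time needed to realize a Gramian exactly as it approaches a resonant point.

\begin{corollary}
Suppose $(A,B)$ is controllable, $V\in\mathcal C$ has a resonance, and $H\in\mathcal C_{++}$. Let $N(\varepsilon)$ be the least $N$ with $V+\varepsilon H\in\mathcal R_N$. Then
\[
\lim_{\varepsilon\downarrow0}\varepsilon N(\varepsilon)^2=\tau:=\min\{s\ge0:sH\in\mathcal T(V)\}\in(0,\infty).
\]
\end{corollary}
\begin{proof}
By the Hautus test each $L_j$ is surjective, so the equations in \eqref{eq:T} have solutions $G_j\succeq0$. Hence $sH\in\mathcal T(V)$ for large $s$. The minimum is attained and positive, since $\mathcal T(V)$ is closed and does not contain $0$.

Fix $s>0$ and let $N=\lceil\sqrt{s/\varepsilon}\,\rceil$, so that $N^2\varepsilon H\to sH$. If $s>\tau$, then $sH\in\mathcal T(V)+\mathcal C_{++}$, and Theorem~\ref{thm:shape}(ii) gives $N(\varepsilon)\le N$ for small $\varepsilon$. If $s<\tau$, then Theorem~\ref{thm:shape}(i) gives $N(\varepsilon)>N$ for small $\varepsilon$.
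\end{proof}

\section{Conclusion}

For a stable system, each point of the semidefinite cone is either reached by an input of finite length or approached with best error asymptotic to $\kappa(V)/N^2$, where $\kappa(V)>0$. The constant is the cost of switching the resonances of $V$ on and off. An SDP computes it when the resonances are simple, and estimates it within a factor of $12$ otherwise. A closed form for the sets $\mathcal K_r$, $r\ge2$, remains open. It would remove this factor for all systems at once.

\section{Appendix: Proof of the main results}

\subsection{Preliminaries from linear algebra}

\begin{lemma}[Rank one decomposition \cite{Ran,YGD}]\label{lem:rankone}
Every $V\in\mathcal C$ is a finite sum $\sum_iz_iz_i^*$ with $Fz_i=\omega_iEz_i$ and $|\omega_i|=1$. If $A$ is stable, then $z_i=\sum_{k\ge0}\omega_i^{-k}\Theta_ku_i$, where $\sum_iu_iu_i^*=W$.
\end{lemma}
\begin{proof}
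Write $V=\Omega\Omega^*$. Since $(F\Omega)(F\Omega)^*=(E\Omega)(E\Omega)^*$, we have $F\Omega=E\Omega U$ with $U$ unitary. Let the $z_i$ be the images under $\Omega$ of an orthonormal eigenbasis of $U$. For stable $A$, let $u_i$ be the input part of $z_i$, and expand the state part $(\omega_iI-A)^{-1}Bu_i$ in powers of $A$.
\end{proof}

The next lemma applies the standard splitting of a contraction into its unitary part and the rest.

\begin{lemma}\label{lem:split}
Let $V\in\mathcal C$ and $Z_j=VE^*Y_j$.
\begin{enumerate}[(i)]
\item $T$ is a contraction, and $\{\eta:\eta^*L_jV=0\}=\ran Y_j+\ker X$.
\item $EZ_j=X_j$ and $L_jZ_j=0$.
\item $V_0=V-\sum_jZ_jZ_j^*$ belongs to $\mathcal C$ and has no resonance.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $V=\Omega\Omega^*$, $\hat E=\Xi^\dagger E\Omega$ and $\hat F=\Xi^\dagger F\Omega$. From $EVE^*=FVF^*=\Xi\Xi^*$ we get
\begin{equation}\label{eq:normal}
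E\Omega=\Xi\hat E,\qquad F\Omega=\Xi\hat F,\qquad \hat E\hat E^*=\hat F\hat F^*=I,\qquad T=\hat F\hat E^* .
\end{equation}
So $T$ is a contraction. Suppose $Tu=\zeta u$ with $|\zeta|=1$. Then $\hat F$ preserves the norm of $\hat E^*u$, which gives
\[
\hat E^*u=\hat F^*\hat F\hat E^*u=\zeta\hat F^*u .
\]
Conversely, $\hat E^*u=\zeta\hat F^*u$ implies both $Tu=\zeta u$ and $T^*u=\bar\zeta u$. Thus the spaces $\ran U_j$ are mutually orthogonal and reduce $T$, and $u^*(\hat F-\zeta_j\hat E)=0$ exactly when $u\in\ran U_j$. Since $L_j\Omega=\Xi(\hat F-\zeta_j\hat E)$ and $\Xi^*Y_j=U_j$, this proves (i).

We have $Z_j=\Omega\hat E^*U_j$, so $EZ_j=\Xi U_j$ and $FZ_j=\Xi TU_j=\zeta_j\Xi U_j$. This is (ii), and it shows that $V_0\in\mathcal L$.

The columns of all the $\hat E^*U_j$ together are orthonormal, so $V_0\succeq0$. Complete $[\,U_1\cdots U_J\,]$ to a unitary matrix by columns $U_0$, and put $\Xi_0=\Xi U_0$ and $T_0=U_0^*TU_0$. Then $EV_0E^*=\Xi_0\Xi_0^*$ and $FV_0E^*=\Xi_0T_0\Xi_0^*$. As $T_0$ has no eigenvalue on the unit circle, (iii) follows.
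\end{proof}

We also use the matrix Fej\'er--Riesz theorem \cite{Ros}: a $q\times q$ trigonometric polynomial of degree less than $\ell$ that is positive semidefinite on the unit circle equals $\Phi(z)\Phi(z)^*$ there, for a $q\times q$ polynomial $\Phi$ of degree less than $\ell$.

\subsection{Technical lemmas for the main results}

\begin{lemma}\label{lem:smooth}
Every envelope is the limit in $H_0^1$ of envelopes in $C_c^\infty$.
\end{lemma}
\begin{proof}
The map $\Psi(f)=(\int ff^*,\int f'f^*)$ is smooth on $H_0^1$, viewed as a real space. Its values are pairs of a Hermitian and a skew-Hermitian matrix, by integration by parts. Its derivative at $f$ in the direction $h$ is
\[
(M_0+M_0^*,\ M_1^*-M_1),\qquad M_0=\int hf^*,\quad M_1=\int hf'^* .
\]
Let $f$ be an envelope. The $2r$ components of $f$ and $f'$ have Gram matrix $\diag(I,\int f'f'^*)\succ0$, so they are linearly independent. Hence $(M_0,M_1)$ takes every value as $h$ ranges over $C_c^\infty$, and the derivative is bijective on some finite dimensional real subspace $\mathcal E\subset C_c^\infty$.

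By the implicit function theorem, for $\tilde f$ near $f$ there is $h\in\mathcal E$ with $\Psi(\tilde f+h)=(I,0)$, and $h\to0$ as $\tilde f\to f$. Choose $\tilde f$ in the dense subspace $C_c^\infty$.
\end{proof}

The next lemma builds exact trajectories from modulated envelopes. Its data need not come from a given $V$.

\begin{lemma}\label{lem:packet}
Suppose $(A,B)$ is controllable. Let $\zeta_1,\dots,\zeta_J$ be distinct points of the unit circle, let $f_j\in C_c^\infty$ be envelopes of size $r_j$, and let $Z_j,Q_j\in\mathbb C^{(n+m)\times r_j}$ satisfy
\[
(F-\zeta_jE)Z_j=0,\qquad (F-\zeta_jE)Q_j=\zeta_jEZ_j .
\]
Then there are $c<1$ and matrices $M_j$ such that, for all large $N$, the set $\mathcal R_{\lfloor cN\rfloor}$ contains a matrix
\[
\sum_jZ_jZ_j^*+N^{-2}\sum_j\Big(Q_j\Big(\int f_j'f_j'^*\Big)Q_j^*+M_jZ_j^*+Z_jM_j^*\Big)+O(N^{-3}).
\]
\end{lemma}
\begin{proof}
Fix $j$ and drop it from the notation. By the Hautus test, $F-zE$ has full row rank for every $z\in\mathbb C$. Its Smith form therefore provides a polynomial right inverse $\Gamma(z)$. With $\delta=\bar\zeta z-1$, the hypotheses give $(F-zE)(Z+\delta Q)=-\zeta\delta^2EQ$. So the polynomial
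\[
\Pi(z)=\sum_p\Pi_pz^p=Z+\delta Q+\zeta\delta^2\Gamma(z)EQ
\]
satisfies $(F-zE)\Pi(z)=0$, $\Pi(\zeta)=Z$ and $\zeta\Pi'(\zeta)=Q$. Extend $f$ by zero and put
\[
v_k=N^{-1/2}\sum_p\Pi_p\,\zeta^{k+p}f\big((k+p)/N\big).
\]
The first of the three identities gives $Ev_{k+1}=Fv_k$. Since $f$ has compact support in $(0,1)$, there is $c<1$ such that, for large $N$, we have $v_k=0$ whenever $k\le0$ or $k\ge\lfloor cN\rfloor$. By Taylor's formula, uniformly in $k$,
\[
v_k=N^{-1/2}\zeta^k\Big[\big(Zf+N^{-1}Qf'+N^{-2}\tilde Qf''\big)(k/N)+O(N^{-3})\Big],
\]
where $\tilde Q=\frac12\sum_pp^2\zeta^p\Pi_p$.

Now add these trajectories over $j$ and expand the Gramian of the sum. The Taylor remainders contribute $O(N^{-3})$. For fixed $h\in C_c^\infty$ and $|\omega|=1$, Poisson summation gives
\[
\frac1N\sum_k\omega^kh(k/N)=\begin{cases}\int h+O(N^{-3}),&\omega=1,\\ O(N^{-3}),&\omega\ne1.\end{cases}
\]
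Thus the products of terms with different $j$ contribute $O(N^{-3})$. For equal $j$, \eqref{eq:env} shows that the leading term is $ZZ^*$ and that the term of order $N^{-1}$ vanishes. The term of order $N^{-2}$ has the stated form with $M=\tilde Q\int f''f^*$.
\end{proof}

\begin{lemma}\label{lem:interior}
\begin{enumerate}[(i)]
\item If $(A,B)$ is controllable, then $\mathcal C_{++}$ is nonempty, and each of its points has a neighborhood in $\mathcal L$ contained in a single $\mathcal R_\ell$.
\item For any $(A,B)$, every $V\in\mathcal C$ without resonances belongs to some $\mathcal R_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $S$ with $A+BS$ stable, and let $X_S\succ0$ be the controllability Gramian of $(A+BS,B)$. Then
\[
\begin{bmatrix}I&0\\S&I\end{bmatrix}\begin{bmatrix}X_S&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\S&I\end{bmatrix}^*\in\mathcal C_{++}.
\]
By \eqref{eq:add}, $\mathcal R=\bigcup_N\mathcal R_N$ is a convex cone. Since $F-\omega E$ is surjective, Lemma~\ref{lem:packet} shows that the closure of $\mathcal R$ contains $zz^*$ whenever $Fz=\omega Ez$ and $|\omega|=1$. By Lemma~\ref{lem:rankone}, that closure is $\mathcal C$.

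In finite dimensions a convex set has the same interior as its closure. As $\mathcal C_{++}$ is open in $\mathcal L$, we obtain $\mathcal C_{++}\subset\mathcal R$. Each point of $\mathcal C_{++}$ is interior to a simplex in $\mathcal L$ with vertices in $\mathcal C_{++}$. By \eqref{eq:add}, the simplex lies in $\mathcal R_\ell$, where $\ell$ is the sum of the lengths needed for its vertices.

(ii) If $X=0$, then $E\Omega=F\Omega=0$, and the columns of $\Omega$ form the required trajectory. Otherwise multiply $\Omega$ on the right by a unitary matrix so that $\hat E=[\,I\ \ 0\,]$ in \eqref{eq:normal}. Then $\hat F=[\,T\ \ \hat B\,]$ with $TT^*+\hat B\hat B^*=I$. With no resonance, $T$ is stable, so $I=\sum_kT^k\hat B\hat B^*T^{*k}$ and $(T,\hat B)$ is controllable.

The identity matrix belongs to the cone $\mathcal C_{++}$ of this pair. By (i), it is the Gramian of a rest-to-rest trajectory $\xi_k$ with $\hat E\xi_{k+1}=\hat F\xi_k$. By \eqref{eq:normal}, $\Omega\xi_k$ is a rest-to-rest trajectory of $(A,B)$, and its Gramian is $V$.
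\end{proof}

\subsection{Main results}

For Theorem~\ref{thm:shape}(i), we demodulate the small component of the trajectory in $\ker V$ at each resonance and extract envelopes as limits. For part (ii), we start from envelopes and remove the remaining error with a trajectory of fixed length.

\begin{proof}[Proof of Theorem~\ref{thm:shape}(i)]
Let $\mathbf v$, which depends on $N$, be a trajectory of the stated kind with Gramian $V+N^{-2}H_N$. Clearly $H\in\mathcal L$. On $[0,1)$ define
\[
g^N(t)=N^{3/2}Pv_{\lfloor Nt\rfloor},\qquad g_j^N(t)=\bar\zeta_j^{\lfloor Nt\rfloor}g^N(t).
\]
Since $PV=0$,
\begin{equation}\label{eq:leak}
\int g^Ng^{N*}\preceq N^2\sum_{k\ge0}Pv_kv_k^*P=PH_NP .
\end{equation}
Pass to a subsequence on which each $g_j^N$ converges weakly in $L^2$ to some $g_j=Pg_j$.

\emph{Step 1: the costs of different resonances add.}
For $i\ne j$, the functions $(\zeta_i\bar\zeta_j)^{\lfloor Nt\rfloor}$ are bounded and their primitives tend uniformly to zero. Their integrals against any fixed $L^1$ function therefore tend to zero. Put $d^N=g^N-\sum_j\zeta_j^{\lfloor Nt\rfloor}g_j$. Expanding gives
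\[
0\preceq\int d^Nd^{N*}=\int g^Ng^{N*}-\sum_j\int g_jg_j^*+o(1),
\]
and so, by \eqref{eq:leak},
\begin{equation}\label{eq:bessel}
\sum_j\int g_jg_j^*\preceq PHP .
\end{equation}

\emph{Step 2: the free response is negligible.}
Fix $j$ and a vector $\eta$ with $\eta^*L_jV=0$. We claim that
\begin{equation}\label{eq:tail}
\sum_{k\ge N}|\eta^*x_k|^2=O(N^{-2}).
\end{equation}
This is trivial for rest-to-rest trajectories. For stable $A$, consider the two positive semidefinite forms
\[
\alpha(\xi)=\sum_{k\ge0}|\eta^*A^k\xi|^2,\qquad \beta(\xi)=\sum_{k\ge0}\|PE^*A^k\xi\|^2 .
\]
If $\beta(\xi)=0$, then $E^*A^k\xi\in\ran V$, so $\eta^*A^{k+1}\xi=\zeta_j\eta^*A^k\xi$ for all $k$. This sequence has constant modulus and tends to zero, so $\alpha(\xi)=0$. In finite dimensions it follows that $\alpha$ is at most a constant times $\beta$. Now take $\xi=x_N$, for which $\beta(\xi)=O(N^{-2})$ by \eqref{eq:leak}.

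\emph{Step 3: extraction of the envelopes.}
For the same $\eta$, we have $\eta^*L_j=\eta^*L_jP$. Summing the dynamics from $x_0=0$ gives
\begin{equation}\label{eq:primitive}
\sqrt N\,\bar\zeta_j^{\,k}\eta^*x_k=\bar\zeta_j\eta^*L_j\int_0^{k/N}g_j^N,\qquad 0\le k\le N .
\end{equation}
The primitives of $g_j^N$ are equicontinuous and converge pointwise, so they converge uniformly to the primitive of $g_j$. By Lemma~\ref{lem:split}(i), we may take $\eta$ in $\ker X$ or among the columns of $Y_j$.

If $\eta\in\ker X$, then $\sum_k|\eta^*x_k|^2=O(N^{-2})$. So \eqref{eq:primitive} gives $\eta^*L_j\int_0^tg_j=0$ for all $t$, that is,
\begin{equation}\label{eq:kerX}
\eta^*L_jg_j=0\quad\text{almost everywhere},\qquad \eta\in\ker X .
\end{equation}

Next take the columns of $Y_j$. With $y_k$ as in \eqref{eq:y}, the step functions $\sqrt Ny_{\lfloor Nt\rfloor}$ converge uniformly on $[0,1]$ to
\[
f_j(t)=\Delta_j\int_0^tg_j .
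\]
By \eqref{eq:tail}, $\sqrt Ny_N\to0$, so $f_j\in H_0^1$. Also by \eqref{eq:tail},
\[
\int f_jf_j^*=\lim\sum_{k<N}y_ky_k^*=Y_j^*XY_j=I .
\]
From \eqref{eq:y} and $\Delta_jV=0$ we get
\[
\sum_{k\ge0}(y_{k+1}-y_k)y_k^*=\Delta_j\Lambda(\mathbf v)E^*Y_j=O(N^{-2}),
\]
and the terms with $k\ge N$ contribute $O(N^{-2})$ by \eqref{eq:tail}. Pairing the weakly convergent functions $\Delta_jg_j^N$ with the uniformly convergent step functions yields
\[
\int f_j'f_j^*=\lim N\sum_{k<N}(y_{k+1}-y_k)y_k^*=0 .
\]
Thus $f_j$ is an envelope, and $K_j=\int f_j'f_j'^*$ belongs to $\mathcal K_{r_j}$.

\emph{Step 4: construction of $G_j$.}
The function $b_j=L_jg_j-\zeta_jX_jf_j'$ is orthogonal to $\ran Y_j$ by the definition of $f_j$, and to $\ker X$ by \eqref{eq:kerX}. By Lemma~\ref{lem:split}(i), it takes values in $\ran(L_jV)$ almost everywhere. Hence $u_j=g_j-V(L_jV)^\dagger b_j$ satisfies
\[
L_ju_j=\zeta_jX_jf_j',\qquad Pu_j=g_j .
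\]
With $G_j=\int u_ju_j^*$, these identities and \eqref{eq:bessel} give \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(ii) and (iii)]
Write $H=H^\circ+V_+$, where $V_+\in\mathcal C_{++}$ and $H^\circ$ satisfies \eqref{eq:T} with matrices $G_j,K_j$. Put $Q_j=G_j\Delta_j^*K_j^{-1}$. Then
\[
L_jQ_j=\zeta_jX_jK_jX_j^*Y_jK_j^{-1}=\zeta_jX_j .
\]
Since $K_j=\Delta_jG_j\Delta_j^*$, a Schur complement gives $Q_jK_jQ_j^*\preceq G_j$. Choose $\delta>0$ with $\delta\sum_jQ_jQ_j^*\prec V_+$. By Lemma~\ref{lem:smooth} there are envelopes $f_j\in C_c^\infty$ with $\int f_j'f_j'^*\preceq K_j+\delta I$.

Apply Lemma~\ref{lem:packet} with the $Z_j$ of Lemma~\ref{lem:split}. Then append a fixed rest-to-rest trajectory with Gramian $V_0$, which exists by Lemma~\ref{lem:interior}(ii). For fixed $c<1$ and $\ell_0$, this gives
\[
V_N=V+N^{-2}\tilde H+O(N^{-3})\in\mathcal R_{\lfloor cN\rfloor+\ell_0}.
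\]
Here $\tilde H=\lim N^2(V_N-V)$ lies in $\mathcal L$. Because $PZ_j=0$,
\[
P(H-\tilde H)P\succeq P\Big(V_+-\delta\sum_jQ_jQ_j^*\Big)P .
\]
So $H-\tilde H$ is positive definite on $\ker V$. By a Schur complement, $H-\tilde H+tV\in\mathcal C_{++}$ for some $t>0$. By Lemma~\ref{lem:interior}(i), a neighborhood of this matrix in $\mathcal L$ lies in a single $\mathcal R_\ell$.

For $H'\in\mathcal L$ we have
\[
V+N^{-2}H'=(1-tN^{-2})V_N+N^{-2}\big(H'-\tilde H+tV+O(N^{-1})\big),
\]
where the remainder lies in $\mathcal L$ and does not depend on $H'$. If $H'$ is near $H$ and $N$ is large, the last term belongs to $\mathcal R_\ell$. By \eqref{eq:add}, the sum belongs to $\mathcal R_{\lfloor cN\rfloor+\ell_0+\ell}\subset\mathcal R_N$. This proves (ii).

For (iii), let $H\in\mathcal T(V)$ and $V_+\in\mathcal C_{++}$. Apply (ii) to $H+V_+/i$ for $i=1,2,\dots$, and let $i$ grow slowly with $N$. This gives $H_N\in N^2(\mathcal R_N-V)$ with $H_N\to H$. The converse is (i). Thus $\mathcal T(V)$ is the set of points whose distance to $N^2(\mathcal R_N-V)$ tends to zero, and such a set is closed.
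\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
With the vectors of Lemma~\ref{lem:rankone}, put $C_h=\sum_i\omega_i^hu_iu_i^*$ for $h\in\mathbb Z$. For a finitely supported input, extended by zero, put $\tilde C_h=\sum_kw_{k+h}w_k^*$. Since $v_p=\sum_k\Theta_kw_{p-k}$,
\begin{equation}\label{eq:lags}
\Lambda(\mathbf v)-V=\sum_{k,l\ge0}\Theta_k(\tilde C_{l-k}-C_{l-k})\Theta_l^* .
\end{equation}
Let $\nu=N/q\ge1$, $\ell=\max\{1,\lfloor3\nu/5\rfloor\}$ and $d=\lfloor2\nu/5\rfloor$. Then
\[
\ell+d\le\nu,\qquad \ell+1>3\nu/5,\qquad d+1>2\nu/5 .
\]

Let $s_k=\sqrt{2/(\ell+1)}\sin(\pi k/(\ell+1))$ for $1\le k\le\ell$, let $s_k=0$ otherwise, and put $\alpha_h=\sum_ks_{k+h}s_k$. Then $\alpha_0=1$ and $\alpha_1=\cos(\pi/(\ell+1))$. The triangle inequality gives
\[
0\le1-\alpha_h=\frac12\sum_k(s_{k+h}-s_k)^2\le h^2(1-\alpha_1)\le\frac{\pi^2h^2}{2(\ell+1)^2}\le\frac{14h^2}{\nu^2}.
\]
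On the unit circle,
\[
\sum_h\alpha_hC_hz^h=\sum_i\Big|\sum_ks_k\omega_i^kz^k\Big|^2u_iu_i^*\succeq0 .
\]
This polynomial has degree less than $\ell$ and acts on the $q$ dimensional space $\ran W$. The columns of a Fej\'er--Riesz factor give $q$ signals of length $\ell$ whose autocorrelations at lag $h$ add up to $\alpha_hC_h$. Let $\mathbf w$ consist of these signals in succession, each followed by $d$ zeros. Its length is at most $N$, and $\tilde C_h=\alpha_hC_h$ for $|h|\le d$. In particular, $\tilde C_0=W$.

For $M=C_h$ or $M=\tilde C_h$, both matrices $\left[\begin{smallmatrix}W&\pm M\\ \pm M^*&W\end{smallmatrix}\right]$ are positive semidefinite. Their trace inner product is nonnegative, so $\|M\|_F\le\|W\|_F$. For $|h|>d$ we have $2\le2h^2/(d+1)^2\le14h^2/\nu^2$. In both ranges of $h$, therefore,
\[
\|\tilde C_h-C_h\|_F\le14h^2\nu^{-2}\|W\|_F .
\]
Substitution in \eqref{eq:lags} proves the theorem.
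\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $V$ has no resonance, then $0\in\mathcal T(V)$, and Lemma~\ref{lem:interior}(ii) gives $e_N(V)=0$ for large $N$. Suppose now that $V$ has a resonance. We work with the restricted system, so $(A,B)$ is controllable and $W\succ0$.

Let $V+N^{-2}H_N$ attain $e_N(V)$. The $H_N$ are bounded by Theorem~\ref{thm:uniform}, and their input blocks vanish. By Theorem~\ref{thm:shape}(i), each of their cluster points is feasible in \eqref{eq:kappa}. The feasible set is thus nonempty, and it is closed by Theorem~\ref{thm:shape}(iii). So the minimum is attained, and
\[
\liminf_{N\to\infty} N^2e_N(V)\ge\kappa(V).
\]

Conversely, let $H$ attain \eqref{eq:kappa}. By Theorem~\ref{thm:shape}(iii), some inputs of length $N$ generate Gramians $V+N^{-2}H+o(N^{-2})$. Their input blocks are $W_N=W+o(N^{-2})$. Multiply each input by
\[
W^{1/2}W_N^{-1/2}=I+o(N^{-2}).
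\]
The new input has length $N$ and Gramian exactly $W$, and it differs from the old one by $o(N^{-2})$ in $l_2$. Since $A$ is stable, the map from inputs to trajectories is bounded on $l_2$, so the full Gramian changes by $o(N^{-2})$. Hence
\[
\limsup_{N\to\infty} N^2e_N(V)\le\|H\|_F=\kappa(V).
\]

Finally, $\kappa(V)>0$ by \eqref{eq:positive}. The sequence $e_N(V)$ is nonincreasing, positive by Proposition~\ref{prop:obstruction}, and asymptotic to $\kappa(V)/N^2$. This gives the assertion about the least $N$.
\end{proof}

\end{document}
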